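\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\X}{\{-1,1\}^d}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\begin{document}

\title{\bf \Large Bounding the Bias of Binary Langevin Samplers\\ through Monotone Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete Langevin samplers use a score function to update all coordinates of a binary vector
in parallel, at the price of a bias in their stationary distribution. \citet{bach2025} bound
the bias of their two-stage sampler by $12d\sqrt{\beta_2 d}$ in Wasserstein distance, where
$d$ is the dimension and $\beta_2$ is the Lipschitz constant of the score. We give a short
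proof based on a single coupling: the sampler and an exact Gibbs sampler stay between the
same two chains, whose scores are constant and whose stationary distributions are explicit.
This yields the stronger bound $\min\{d,\beta_2d^2\}$ for every step-size, with no use of
contractivity, convexity, or a bound on the score. Coupling in the same way also gives their
bias bound for the one-stage sampler and their two contraction results, each in a stronger form.
\end{abstract}

\section{Introduction}
Our goal is to control the error made when a positive distribution $q$ on $\X$ is sampled
using only its score $s=\nabla\log q$, the gradient of a differentiable extension of $\log q$
to $\rb^d$. For a step-size $\eta>0$ and a function $g:\X\to\rb^d$, define the transition kernel
\begin{equation}\label{eq:k}
k_g(y'|y)\propto\exp\Big(\big(\tfrac1\eta y+g(y)\big)^\top y'\Big),
\end{equation}
and write $kk'$ for a step of a kernel $k$ followed by a step of a kernel $k'$. The
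\emph{one-stage} sampler of \citet{zhang2022} is $t=k_{s/2}$, and the \emph{two-stage} sampler
of \citet{bach2025} is $v=k_0k_s$.

Errors are measured with the Hamming distance $\ell(y,z)=\frac12\|y-z\|_1$ and the Wasserstein
distance $W(\mu,\nu)$, which is the smallest expected value of $\ell$ under a coupling of
$\mu$ and $\nu$. A kernel $k$ \emph{contracts with factor} $\rho$ if
$W(k(\cdot|y),k(\cdot|z))\le\rho\,\ell(y,z)$ for all $y,z\in\X$. Assuming that, for all
$y,z\in\rb^d$,
\begin{align}
\|s(y)\|_\infty&\le\beta_1,\label{eq:bounded}\\
\|s(y)-s(z)\|_\infty&\le\beta_2\|y-z\|_1,\label{eq:lip}
\end{align}
\citet[Propositions 3.1--3.4]{bach2025} give the following guarantees, where $q'$ is the
stationary distribution of the sampler in question.
\begin{itemize}
\item If $4\beta_2de^{2\beta_1}\le1$, then $t$ contracts with factor
$1-\frac12e^{-2/\eta-\beta_1}$, and
$W(q',q)\le2d\big(2d\beta_1e^{2\beta_1}+\sqrt{d\beta_1e^{2\beta_1}}\big)$.
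\item If $8\beta_2de^{4\beta_1}\le1$, then $v$ contracts with factor
$1-\frac12e^{-2/\eta-2\beta_1}$. If moreover $e^{-2/\eta+2\beta_1}\le1/d$ and
\begin{equation}\label{eq:convex}
0\le\log q(y)-\log q(z)-s(z)^\top(y-z)\le\tfrac{\beta_2}{2}\|y-z\|_1^2
\quad\text{for all }y,z\in\X,
\end{equation}
then
\begin{equation}\label{eq:main}
W(q',q)\le12\,d\sqrt{\beta_2d}.
\end{equation}
\end{itemize}
We regard \eq{main} as their main theorem: it is the accuracy guarantee for their new sampler,
and it has the longest proof. In their application, $q$ is the law of binary data under
Bernoulli noise with parameter $\alpha$, for which $\beta_1=\alpha$ and $\beta_2=\alpha^2$.

\subsection{Contributions}
Our starting point is an observation of \citet{bach2025}: the two-stage sampler is exact when
the score is constant. We replace each component of the score by its minimum, and then by its
maximum, which gives two chains with known stationary distributions. When all chains share
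their random numbers, these two enclose both the sampler and an exact Gibbs sampler for $q$
(Lemma~\ref{lem:sandwich}). The gap between them therefore bounds the bias, and we obtain
$W(q',q)\le\min\{d,\beta_2d^2\}$ from \eq{lip} alone (Proposition~\ref{prop:bias2}). The whole
proof of the main theorem consists of Lemmas~\ref{lem:gibbs} and~\ref{lem:sandwich} and the
few lines of Appendix~\ref{app:bias2}.

We also prove the other three results, keeping the original numbering.
Lemma~\ref{lem:sandwich} bounds the one-stage bias by $2d\beta_1$
(Proposition~\ref{prop:bias1}), and one computation gives both contraction results
(Propositions~\ref{prop:contr1} and~\ref{prop:contr2}). The only result we import is that a
finite Markov chain with positive transition probabilities has a unique stationary
distribution, to which it converges from every initial state \citep{levin2017}.

\subsection{Related work}
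The closest work besides \citet{bach2025} is that of \citet{gissler2026}. They quote the two
bias bounds above, and design other scores for which the bias vanishes with the step-size.
They also obtain the contraction factor of our Proposition~\ref{prop:contr2}, under the
condition $4\beta_2de^{4\beta_1}\le1$. The original bias proofs divide a one-step error by a
contraction gap, as in the perturbation theory of Markov chains \citep{rudolf2018}.

Our tools are classical. Order-preserving couplings of spin systems go back at least to
\citet{holley1974}. Enclosing a chain between an upper and a lower one is the device behind
monotone coupling from the past \citep{propp1996} and bounding chains \citep{huber2004}.
Revealing coordinates one at a time is the usual way to compare a distribution with a product
measure \citep[see, e.g.,][]{liggett1997}. What we add is their application to the bias of
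these samplers. For contractivity, we keep the coordinatewise coupling of \citet{bach2025}
and only shorten the estimate.

\section{Monotone couplings of binary kernels}
Inequalities between vectors are componentwise, $1_d$ is the vector of ones, and $y_{-i}$ is
$y$ without its $i$-th coordinate. The sigmoid $\sigma(w)=1/(1+e^{-w})$ is increasing and
$\frac14$-Lipschitz, and its definition gives
\begin{equation}\label{eq:shift}
\sigma(w+x)\le e^x\sigma(w)\quad\text{for }x\ge0.
\end{equation}
Under $k_g(\cdot|y)$, the coordinates of $y'$ are independent, and $y'_i=1$ with probability
$\sigma\big(\frac2\eta y_i+2g_i(y)\big)$.

For vectors $a\le b$ in $\rb^d$, let $\K(a,b)$ be the set of positive kernels $k$ such that,
for all $i$, $y$ and $y'_{-i}$,
\begin{equation}\label{eq:class}
\sigma\big(\tfrac2\eta y_i+2a_i\big)\le k(y'_i=1\,|\,y,y'_{-i})
\le\sigma\big(\tfrac2\eta y_i+2b_i\big).
\end{equation}
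Thus $k_g\in\K(a,b)$ whenever $a\le g\le b$ on $\X$. The extreme cases are $k_a$ and $k_b$,
where $g$ is constant.

\subsection{Exact Gibbs sampling}
The two-stage sampler approximates the Gibbs sampler $k_0r_q$ \citep{lee2021,bach2025}, where
\[
r_q(y'|y)\propto q(y')\,e^{y^\top y'/\eta}.
\]
We describe $r_q$ through the finite differences
$\delta_i(y)=\frac12\log q(1,y_{-i})-\frac12\log q(-1,y_{-i})$, which \citet{gissler2026}
call the Glauber score.

\begin{lemma}[Exact sampler]\label{lem:gibbs}
(a) Any positive distribution $q$ is stationary for $k_0r_q$.
(b) If $a\le\delta\le b$ on $\X$, then $r_q\in\K(a,b)$.
(c) For a constant $h\in\rb^d$, the event $y_i=1$ has probability $\sigma(2h_i)$ under the
stationary distribution of $k_0k_h$.
\end{lemma}
\begin{proof}
(a) Let $y\sim q$ and $z\sim k_0(\cdot|y)$. Since
$k_0(z|y)=e^{y^\top z/\eta}/(2\cosh\frac1\eta)^d$, the law of $y$ given $z$ is $r_q(\cdot|z)$,
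so that drawing from it returns a sample of $q$.
(b) By definition, $r_q(y'_i=1\,|\,y,y'_{-i})=\sigma\big(\frac2\eta y_i+2\delta_i(y')\big)$.
(c) Apply (a) to $q(y)\propto e^{h^\top y}$, for which $r_q=k_h$.
\end{proof}

\subsection{Enclosing stationary distributions}
The next lemma is the heart of the argument.

\begin{lemma}[Sandwich]\label{lem:sandwich}
Let $\mu$ and $\nu$ be the stationary distributions of two kernels, each of the form $kk'$
with $k\in\K(a,b)$ and $k'\in\K(a',b')$. Let $\pi^-$ and $\pi^+$ be those of $k_ak_{a'}$ and
$k_bk_{b'}$. Then
\[
W(\mu,\nu)\le\sum_{i=1}^d\big[\pi^+(y_i=1)-\pi^-(y_i=1)\big].
\]
\end{lemma}
\begin{proof}
We run the four chains together, from $y\sim\mu$, $z\sim\nu$, $y^-=-1_d$ and $y^+=1_d$
respectively. At each half-step they share fresh independent uniform variables
$U_1,\dots,U_d\in[0,1]$. Each chain draws its new coordinates in order. It sets the $i$-th
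one to $1$ exactly when $U_i$ is at most the conditional probability of this value, given its
own current state and its own first $i-1$ new coordinates. Each chain then follows its own kernel.

We claim that $y^-\le y\le y^+$ at all times. This holds initially; suppose that it holds
before a half-step where $y$ moves with $k$. The threshold used by $y$ is an average of the
probabilities in \eq{class}, so it obeys the same bounds. Since $y_i^-\le y_i\le y_i^+$, we get
\[
\sigma\big(\tfrac2\eta y^-_i+2a_i\big)\le k(y'_i=1\,|\,y,y'_1,\dots,y'_{i-1})
\le\sigma\big(\tfrac2\eta y^+_i+2b_i\big).
\]
The outer terms are the thresholds used by $y^-$ and $y^+$, so the order is preserved. The
same holds for $k'$, with $a',b'$, which proves the claim. Likewise, $y^-\le z\le y^+$ at all times.

Hence $y_i\ne z_i$ forces $y_i^-=-1$ and $y_i^+=1$, and so
\[
\ell(y,z)\le\sum_{i=1}^d\big(1_{y_i^+=1}-1_{y_i^-=1}\big).
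\]
After $n$ full steps, $(y,z)$ is still a coupling of $\mu$ and $\nu$. We conclude by taking
expectations and letting $n\to\infty$, since the law of $y^\pm$ tends to $\pi^\pm$.
\end{proof}

\subsection{Contraction in one step}
Sharing uniform variables also gives contraction. The bias bounds do not use this lemma.

\begin{lemma}[One-step contraction]\label{lem:contr}
Assume that $\|g(y)\|_\infty\le\gamma_1$ and $\|g(y)-g(z)\|_\infty\le\gamma_2\|y-z\|_1$ on
$\X$, and let $\lambda=\sigma(-2/\eta)$. Then $k_g$ contracts with factor
$1-2\lambda+4d\gamma_2e^{2\gamma_1}\lambda$.
\end{lemma}
\begin{proof}
Let $c=2/\eta$. With shared uniform variables, the steps from $y$ and $z$ disagree at
coordinate $i$ with probability $|\sigma(cy_i+2g_i(y))-\sigma(cz_i+2g_i(z))|$. We go from the
first term to the second in two moves. Replacing $y_i$ by $z_i$ costs at most
$(1-2\lambda)1_{y_i\ne z_i}$, because
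\[
\sigma(w+c)-\sigma(w-c)=\frac{\sinh c}{\cosh c+\cosh w}
\]
is largest at $w=0$. Replacing $g_i(y)$ by $g_i(z)$ then moves the argument of $\sigma$ by at
most $4\gamma_2\ell(y,z)$, through points $w$ with $|w|\ge c-2\gamma_1$. At these points,
$\sigma'(w)=\sigma(w)\sigma(-w)\le\sigma(-c+2\gamma_1)\le e^{2\gamma_1}\lambda$ by \eq{shift}.
Summing the two costs over $i$ gives the result.
\end{proof}

\section{Guarantees for discrete Langevin}

\paragraph{Assumptions.}
The step-size $\eta>0$ is arbitrary, and each statement says which of \eq{bounded} and
\eq{lip} it needs. We use the relation $s=\nabla\log q$ only through the mean value theorem
along an edge of the cube:
\begin{equation}\label{eq:mvt}
\text{for all }i\text{ and }y\in\X,\qquad
\delta_i(y)=s_i(\xi)\ \text{ for some }\xi\in[-1,1]^d.
\end{equation}

\subsection{One-stage sampler}
We begin with $t=k_{s/2}$. The next two propositions are proved in
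Appendices~\ref{app:contr1} and~\ref{app:bias1}.

\begin{proposition}[Contraction, one stage]\label{prop:contr1}
If \eq{bounded} and \eq{lip} hold and $2\beta_2de^{\beta_1}\le1$, then $t$ contracts with
factor $1-\frac12e^{-2/\eta}$.
\end{proposition}

The condition is weaker than the original one, and the factor is no larger. For Bernoulli
noise, it suffices that $\alpha\le1/(2\sqrt d)$.

\begin{proposition}[Bias, one stage]\label{prop:bias1}
If \eq{bounded} holds, then the stationary distribution $q'$ of $t$ satisfies
$W(q',q)\le2d\beta_1$.
\end{proposition}

This is at most the first term, $4d^2\beta_1e^{2\beta_1}$, of the original bound. For
Bernoulli noise, the bias is thus small relative to the diameter $d$ once $\alpha\ll1$,
whereas the original bound requires $\alpha\ll1/d$.

\subsection{Two-stage sampler}
We turn to $v=k_0k_s$, starting with its contraction (see Appendix~\ref{app:contr2}).

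\begin{proposition}[Contraction, two stages]\label{prop:contr2}
If \eq{bounded} and \eq{lip} hold and $4\beta_2de^{2\beta_1}\le1$, then $v$ contracts with
factor $1-2\sigma(-2/\eta)\le1-e^{-2/\eta}$.
\end{proposition}

This again implies the original statement, and for Bernoulli noise it suffices that
$\alpha\le1/(3\sqrt d)$. We now come to the main theorem, proved in Appendix~\ref{app:bias2}.

\begin{proposition}[Bias, two stages]\label{prop:bias2}
If \eq{lip} holds, then the stationary distribution $q'$ of $v$ satisfies
\[
W(q',q)\le d\min\{1,\beta_2d\}\le d\sqrt{\beta_2d}.
\]
\end{proposition}

This is \eq{main} with constant $1$ and with \eq{lip} as the only hypothesis. It also extends
to all step-sizes the order $\beta_2d^2$ that \citet{bach2025} obtain for sufficiently small
ones. For Bernoulli noise, the bias per coordinate is at most $\alpha^2d$.

\section{Comparison with the perturbation argument}
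The original proof of \eq{main} first establishes contractivity. It then introduces an
auxiliary Metropolis--Hastings step and bounds the cost of its rejections, using an estimate
of the normalizing constant of $r_q$, Pinsker's inequality, and exponential moments of the
number of flips. This cost is finally divided by a contraction gap of order
$e^{-2/\eta-2\beta_1}$, so that every estimate must keep track of $\eta$ and $\beta_1$. In the
arXiv version of February 2025, the computation ends at $12de^{4\beta_1}\sqrt{\beta_2d}$;
Proposition~\ref{prop:bias2} shows that the bound holds as stated, without the factor
$e^{4\beta_1}$.

Our proof has none of these steps. The step-size drops out because the stationary
distributions of the two enclosing chains do not depend on it, and the only estimate left is
$\sigma'\le\frac14$. For the same reason, the argument does not see the gain from small
step-sizes that \citet{gissler2026} prove for their adjusted scores.

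\section{Conclusion}
Enclosing a discrete Langevin sampler and an exact sampler between two chains with constant
scores bounds the bias by the range of the score, with no analysis of mixing. Two questions
follow naturally: (1) whether enclosing chains that depend on the current state can capture
the effect of the step-size, and (2) whether the argument extends to larger ordered alphabets.

\appendix

\section{Proof of Proposition~\ref{prop:contr1}}\label{app:contr1}
\begin{proof}
Lemma~\ref{lem:contr} with $g=s/2$, $\gamma_1=\beta_1/2$ and $\gamma_2=\beta_2/2$ gives the
factor $1-2\lambda+2d\beta_2e^{\beta_1}\lambda\le1-\lambda$. Moreover,
$\lambda=e^{-2/\eta}/(1+e^{-2/\eta})\ge\frac12e^{-2/\eta}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:bias1}}\label{app:bias1}
\begin{proof}
Let $b=\beta_11_d$. The kernels $t$ and $k_0$ belong to $\K(-b,b)$, and so does $r_q$, by
\eq{mvt} and Lemma~\ref{lem:gibbs}(b). Since $q'$ is stationary for $tt$ and $q$ for $k_0r_q$,
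Lemma~\ref{lem:sandwich} applies, with $\pi^\pm$ the stationary distribution of $k_{\pm b}$.

Under $k_b$, each coordinate is a two-state chain that moves up with probability
$\sigma(-2/\eta+2\beta_1)$ and down with probability $\sigma(-2/\eta-2\beta_1)$. Its
stationary odds are the ratio of these two numbers, which is at most $e^{4\beta_1}$ by
\eq{shift}. Hence $\pi^+(y_i=1)\le\sigma(4\beta_1)$, and by symmetry
$\pi^-(y_i=1)\ge\sigma(-4\beta_1)$. We get
$W(q',q)\le d\,[\sigma(4\beta_1)-\sigma(-4\beta_1)]\le2d\beta_1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:contr2}}\label{app:contr2}
\begin{proof}
By Lemma~\ref{lem:contr}, $k_0$ contracts with factor $1-2\lambda$, and $k_s$ with factor
$1-2\lambda+4d\beta_2e^{2\beta_1}\lambda\le1$. Coupling the first stage, and then the second
conditionally on the first, multiplies these factors. Finally, $2\lambda\ge e^{-2/\eta}$.
\end{proof}

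\section{Proof of Proposition~\ref{prop:bias2}}\label{app:bias2}
\begin{proof}
Let $a_i$ and $b_i$ be the minimum and maximum of $s_i$ on $[-1,1]^d$, so that
$b_i-a_i\le2d\beta_2$ by \eq{lip}. The kernel $k_s$ belongs to $\K(a,b)$, and so does $r_q$,
by \eq{mvt} and Lemma~\ref{lem:gibbs}(b). Also, $k_0\in\K(0,0)$. Since $q'$ is stationary for
$k_0k_s$ and $q$ for $k_0r_q$, Lemma~\ref{lem:sandwich} applies, with enclosing chains
$k_0k_a$ and $k_0k_b$. By Lemma~\ref{lem:gibbs}(c),
\[
W(q',q)\le\sum_{i=1}^d\big[\sigma(2b_i)-\sigma(2a_i)\big]
\le\frac12\sum_{i=1}^d(b_i-a_i)\le\beta_2d^2.
\]
We conclude with $W\le d$ and $\min\{1,x\}\le\sqrt x$.
\end{proof}

\paragraph{Scores given only on the vertices.}
The bound also holds if $s$ is not assumed to be a gradient, but is any function on $\X$ that
satisfies \eq{lip} and \eq{convex} there. Indeed, the left inequality of \eq{convex}, applied
in both directions along an edge, gives $s_i(-1,y_{-i})\le\delta_i(y)\le s_i(1,y_{-i})$. This
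replaces \eq{mvt} in the proof above, with $a_i$ and $b_i$ now the extrema of $s_i$ on $\X$.

\end{document}
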